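# Exact dimension-free Wasserstein moduli for log-concave laws near a Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\gamma$ be a Gaussian law whose covariance has operator norm one, and fix $1<r<\infty$. We prove that, as $\varepsilon\downarrow0$, the largest value of $W_r(\mu,\gamma)^r$ over log-concave laws with $W_1(\mu,\gamma)\le\varepsilon$ is asymptotic to
$$\Gamma(r+1)\zeta(r)\,\frac{\varepsilon}{(2\log(1/\varepsilon))^{(r-1)/2}\,\log\log(1/\varepsilon)},$$
uniformly in the dimension and in the covariance. This was known on the line and for radial laws in a fixed dimension. The same upper bound, and a lower bound of the same order, hold at every reference whose potential Hessian lies between $B$ and $MB$, where $M$ is fixed and $\lambda_{\min}(B)=1$. We also find the sharp dimension-free orders for pairs of log-concave laws and for pairs of strongly log-concave laws. Finally, in a fixed dimension and under two-sided curvature bounds on the reference, we allow the $W_1$ discrepancy to be observed through Gaussian noise with bounded largest variance $s$. The modulus then has the order of the term above plus $(s/\log(1/\varepsilon))^{3r/2}$, including vanishing and singular noise.

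**Keywords.** Wasserstein distances, log-concave measures, reverse Hölder inequalities, needle decomposition, Gaussian deconvolution.
**MSC 2020.** Primary 60E15; Secondary 49Q22, 52A40, 62G05.

**Contents**

1 Introduction
2 Reverse Wasserstein inequalities from isoperimetry
3 The exact modulus, uniformly in the dimension
4 The joint modulus under vanishing and singular Gaussian noise

## 1 Introduction

The distance $W_1$ is tested by Lipschitz functions, so it is the transport distance that observations control most directly. Distances of higher order are larger, and bounding them by $W_1$ requires further assumptions. For isotropic log-concave laws on $\mathbb R^d$, Meckes and Meckes [3] bound $W_r^r$ by $W_1$ times a factor of order $\max\{\sqrt d,\log(1/W_1)\}^{r-1}$.

Schubr [1, §8] found the exact local form of this comparison on the line and extended it to radial laws in a fixed dimension. Both arguments use quantile functions. For general alternatives in dimension $d\ge2$, the corresponding term in the vanishing-noise inverse bound [1, Theorem 6.4] is an unspecified power of the tolerance.

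We remove both the symmetry assumption and the dependence on the dimension. Section 2 gives the orders that follow from isoperimetry alone. Section 3 proves the exact modulus. Section 4 uses it to determine the inverse modulus of Gaussian deconvolution at all bounded noise levels.

Throughout, $1<r<\infty$ is fixed, $\varepsilon$ is small, and
$$t=\log(1/\varepsilon),\qquad H=\sqrt{2t},\qquad L=\log t,\qquad A_\varepsilon=\frac{\varepsilon}{H^{r-1}L},$$
$$C_r=\int_0^\infty\log^r(1+1/v)\,dv=\Gamma(r+1)\zeta(r).$$
The letters $c,C$ denote positive constants that may change between occurrences.

**Corollary 1.1 (Gaussian references).** *Let $\gamma$ be a Gaussian measure on $\mathbb R^d$, or on a separable Hilbert space, whose covariance has operator norm one. Then*
$$\sup_{\substack{\mu\ \text{log-concave}\\ W_1(\mu,\gamma)\le\varepsilon}}W_r(\mu,\gamma)^r=(C_r+o(1))A_\varepsilon\qquad(\varepsilon\downarrow0),$$
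*with an error bound depending only on $r$ and $\varepsilon$.*

*Proof.* For laws with densities on $\mathbb R^d$, this is Theorem 3.1 with $M=1$. In general, take an eigenbasis of the covariance that begins with a leading eigenvector. Project both laws onto the first $k$ coordinates, add $N(0,\delta I)$ noise, and multiply by $(1+\delta)^{-1/2}$. These operations preserve log-concavity and do not increase $W_1$, and Theorem 3.1 applies to the resulting pair. Log-concave measures have all moments, so $W_r$ converges as $\delta\downarrow0$ and then $k$ increases. For the lower bound, change only the first coordinate of $\gamma$. □

At non-Gaussian references we determine the order of the modulus but only bracket its leading constant. The constants for noisy observations in Section 4 depend on the dimension.

## 2 Reverse Wasserstein inequalities from isoperimetry

Deleting a small amount of mass from a law costs little in $W_r$ when the law satisfies an isoperimetric inequality. We apply this to the long displacements of a $W_1$ coupling. The result is a sharp dimension-free comparison for log-concave pairs, with a logarithmic gain for strongly log-concave pairs.

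### 2.1 Statement

A density $e^{-V}$ has *curvature at least* $k$ if $V-k|x|^2/2$ is convex. It is *strongly log-concave* if this holds with $k=1$. We identify densities with their laws and put
$$\sigma(g)=\sup_{\mathrm{Lip}\,\psi\le1}\int\Big|\psi-\int\psi g\Big|\,g .$$

**Theorem 2.1.** *The following hold in every dimension, with $C$ depending only on $r$.*

*(a) For log-concave densities $f,g$,*
$$W_r(f,g)^r\le C\big(W_1(f,g)^r+\sigma(g)^{r-1}W_1(f,g)\big).$$

*(b) If $f,g$ are strongly log-concave and $W_1(f,g)\le\varepsilon$, with $\varepsilon$ below an absolute constant, then $W_r(f,g)^r\le C\varepsilon/H^{r-1}$.*

*Both orders are attained on the line by pairs with $W_1(f,g)\to0$.*

### 2.2 Deleting mass

A continuous, strictly increasing distribution function $\Psi$ is a *model* for $\nu$ if
$$\nu(E^u)\ge\Psi\big(\Psi^{-1}(\nu(E))+u\big)$$
for all Borel sets $E$ and $u>0$, where $E^u$ is the $u$-neighbourhood of $E$. The Cheeger constant is the largest $h$ for which the two-sided exponential law of rate $h$ is a model. We use the following known facts, in which all constants are absolute.

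- **(I1)** The standard normal law is a model for every strongly log-concave $\nu$ [4]. Under $\nu$, a $1$-Lipschitz function is subgaussian and has variance at most one. Also $W_2(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\mid\nu)\le\int|\nabla\log(d\mu/d\nu)|^2d\mu$ [6].
- **(I2)** A log-concave density $g$ has Cheeger constant at least $c/\sigma(g)$. Two log-concave densities at total variation distance at most $1/2$ have comparable Cheeger constants [5].
- **(I3)** A Cheeger constant $h$ gives a Poincaré constant at most $4/h^2$. A Poincaré constant $C_P$ gives $1$-Lipschitz functions exponential tails at scale $\sqrt{C_P}$ about their medians [7].

**Lemma 2.2.** *If $\Psi$ is a model for $\nu$, and $\mu\le\nu/(1-m)$ is a probability law with $0<m<1$, then for $p\ge1$,*
$$W_p(\mu,\nu)^p\le\int_0^1\big(\Psi^{-1}(m+(1-m)v)-\Psi^{-1}(v)\big)^p\,dv .$$

*Proof.* Let $a,b$ be bounded and continuous with $a(x)-b(y)\le|x-y|^p$, and let $q_a,q_b$ be their quantile functions under $\nu$. Put $v'=m+(1-m)v$ and $u=\Psi^{-1}(v')-\Psi^{-1}(v)$. The $u$-neighbourhood of $\{b\le q_b(v)\}$ has measure at least $v'$, and $a\le q_b(v)+u^p$ on it. Hence $q_a(v')\le q_b(v)+u^p$. The density bound gives
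$$\int a\,d\mu\le\frac1{1-m}\int_m^1q_a=\int_0^1q_a(v')\,dv.$$
Subtract $\int b\,d\nu=\int_0^1q_b$ and apply Kantorovich duality. □

For the exponential model and $m\le1/2$, the difference of quantiles is at most $h^{-1}(\log(1+m/v)+2m)$. Thus
$$W_r(\mu,\nu)^r\le Cm/h^r,\qquad W_1(\mu,\nu)\le Cm\log(e/m)/h. \tag{1}$$
For the normal model and small $m$, the difference is at most $C\log(1+m/v)/\sqrt{\log(1/m)}$ when $v\le\sqrt m$, and at most $Cm/v$ otherwise. Thus
$$W_r(\mu,\nu)^r\le Cm\log^{-r/2}(1/m). \tag{2}$$

### 2.3 Upper bounds and matching examples

Let $w=W_1(f,g)>0$ and $R\ge2w$. Condition an optimal coupling on having displacement at most $R$. The new marginals satisfy $f'\le f/(1-m)$ and $g'\le g/(1-m)$ for every $m\in[w/R,1/2]$, and
$$W_r(f',g')^r\le2R^{r-1}w.$$
For (a), the definition of $\sigma$ gives $\sigma(f)\le\sigma(g)+2w$. Take $R=\sigma(g)+2w$ and $m=w/R$. By (I2), inequality (1) applies to both marginals with $h=c/R$, and the triangle inequality finishes the proof. For (b), take $R=1/H$ and $m=\varepsilon H$, and use (2).

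For sharpness in (a), take
$$g\propto e^{-|x|-(x-T)_+},\qquad f\propto e^{-|x|}\mathbf 1_{\{x\le T+\log2\}}.$$
These laws agree to the left of $T$. Their conditional laws of $x-T$ to the right are distinct and independent of $T$. So $W_r^r/W_1$ is constant, while $W_1\to0$ and $\sigma(g)\asymp1$ as $T\to\infty$.

For (b), take $g\propto e^{-x^2/2-T(x-T)_+}$ and $f\propto e^{-x^2/2}\mathbf 1_{\{x\le T'\}}$, with $T'$ chosen to equate the normalizing constants. In the coordinate $T(x-T)$, the conditional tails converge to the preceding pair, with all moments. Hence $W_r^r\asymp T^{1-r}W_1$ and $T\sim\sqrt{2\log(1/W_1)}$. This proves Theorem 2.1.

### 2.4 Relation to comparisons of metrics

Lemma 2.2 is a standard rearrangement of the dual potentials, and the depth of part (a) lies in E. Milman's theorem (I2). Relative to [3], part (a) removes the factor $\log(1/W_1)$ and replaces $\sqrt d$ by $\sigma(g)+W_1$. The example for (b) shows that a uniform iterated-logarithmic gain requires some upper control on the curvature of the reference.

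## 3 The exact modulus, uniformly in the dimension

We show that a cutoff in a single coordinate is asymptotically extremal at a Gaussian reference in every dimension. A concentration estimate for posterior laws first allows us to smooth both measures at negligible cost. After smoothing, log-concavity bounds the density ratio by $1+t^{-1+o(1)}$ outside a negligible set. A projection in $W_1$ then produces a transport problem with short rays, and an inequality on each ray gives the constant.

### 3.1 Statement

For $M\ge1$, let $\mathcal G_M$ consist of the densities $g=e^{-V}$ on $\mathbb R^d$, in any dimension, such that $V\in C^2$ and
$$B\preceq D^2V\preceq MB$$
for some symmetric matrix $B$ with smallest eigenvalue one. Thus $\mathcal G_1$ consists of the nondegenerate Gaussian laws with covariance of operator norm one. Put
$$\mathcal M_r(g,\varepsilon)=\sup\{W_r(f,g)^r:\ f\text{ a log-concave density},\ W_1(f,g)\le\varepsilon\}.$$

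**Theorem 3.1.** *Fix $r>1$ and $M\ge1$. As $\varepsilon\downarrow0$, uniformly in the dimension and in $g\in\mathcal G_M$,*
$$\big(M^{-(r+1)/2}C_r-o(1)\big)A_\varepsilon\le\mathcal M_r(g,\varepsilon)\le\big(C_r+o(1)\big)A_\varepsilon .$$

In this section, constants and error terms depend only on $r$ and $M$. In Sections 3.2–3.6 we fix $g\in\mathcal G_M$ and a log-concave $f$ with $W_1(f,g)\le\varepsilon$.

### 3.2 Concentration of the posterior discrepancy

Write $\gamma_\tau=N(0,\tau I)$, $f_\tau=f*\gamma_\tau=e^{-U_\tau}$ and $g_\tau=g*\gamma_\tau=e^{-V_\tau}$. Let $f^y$ be the density proportional to $f(x)e^{-|x-y|^2/(2\tau)}$, and let $m_f(y)$ be its mean. Define $g^y$ and $m_g$ likewise. These posterior laws have curvature at least $1/\tau$, and
$$m_f(y)=y-\tau\nabla U_\tau(y),\qquad D^2U_\tau(y)=\tau^{-1}I-\tau^{-2}\operatorname{Cov}(f^y).$$
The Brascamp–Lieb [8] and Cramér–Rao covariance bounds give
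$$0\preceq D^2U_\tau\preceq\tau^{-1}I,\qquad B_\tau\preceq D^2V_\tau\preceq MB_\tau,\qquad B_\tau=(B^{-1}+\tau I)^{-1}\succeq\frac{I}{1+\tau}. \tag{3}$$

Let $(X,X')$ be an optimal $W_1$ coupling of $f$ and $g$. Given this pair, couple $Y\sim N(X,\tau I)$ and $Y'\sim N(X',\tau I)$ maximally. Then
$$\Pr(Y\ne Y')\le\varepsilon/\sqrt\tau. \tag{4}$$
Assume $400\varepsilon^2\le\tau\le1$. In the norm $|x|_\tau=|B_\tau^{1/2}x|$, the law $g_\tau$ is strongly log-concave. By (4), (I1) and (I2),
$$f_\tau\text{ has Cheeger constant at least }c\text{ for the norm }|\cdot|_\tau. \tag{5}$$

**Lemma 3.2.** *Put $w(y)=W_1(f^y,g^y)$. For $400\varepsilon^2\le\tau\le1$ and $z\ge0$,*
$$\Pr\big(w(Y)>z\sqrt\tau\big)\le Ce^{-cz}.$$

*Proof.* We first bound the gradient of $w$. Put $\theta=y-y'$ and $\Delta m=m_f(y)-m_f(y')$. The two relative entropies between $f^y$ and $f^{y'}$ add up to $\theta\cdot\Delta m/\tau$. Applying (I1) in both directions gives $W_2(f^y,f^{y'})^2\le\theta\cdot\Delta m$. After translating the second law by $\theta$,
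$$W_2(f^y,f^{y'}+\theta)^2\le|\theta|^2-\theta\cdot\Delta m=\tau\,\theta\cdot\big(\nabla U_\tau(y)-\nabla U_\tau(y')\big).$$
The same bound holds for $g$, and a common translation does not change $W_1$. So $w$ is Lipschitz, and almost everywhere
$$(\theta\cdot\nabla w)^2\le2\tau\,\theta^{\mathsf T}(D^2U_\tau+MB_\tau)\theta\qquad\text{for all }\theta .$$
It follows that
$$\nabla w^{\mathsf T}(D^2U_\tau+B_\tau)^{-1}\nabla w\le2M\tau. \tag{6}$$

Next, every bounded Lipschitz function $\chi$ satisfies
$$\operatorname{Var}_{f_\tau}\chi\le C\int\nabla\chi^{\mathsf T}(D^2U_\tau+B_\tau)^{-1}\nabla\chi\,f_\tau. \tag{7}$$
This assertion is invariant under linear changes of variables, so take $B_\tau=I$ and put $\mathsf L=\Delta-\nabla U_\tau\cdot\nabla$. For $v\in C_c^\infty$, Bochner's identity bounds $\int(\mathsf Lv)^2f_\tau$ below by $\int\nabla v^{\mathsf T}D^2U_\tau\nabla v\,f_\tau$. The Poincaré inequality from (5) bounds it below by $c\int|\nabla v|^2f_\tau$. Average these bounds and complete the square in
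$$\operatorname{Var}_{f_\tau}\chi=\sup_v\int\big(2\nabla\chi\cdot\nabla v-(\mathsf Lv)^2\big)f_\tau .$$
This identity holds because the functions $\mathsf Lv$ are dense among centered functions in $L^2(f_\tau)$. This proves (7).

Apply (7) to functions of $w$. By (6), the law of $w(Y)$ has Poincaré constant at most $C\tau$. In view of (I3), it remains to bound its median.

Let $E=\{Y=Y',\ |X-X'|\le\sqrt\tau\}$, so that $\Pr(E^c)\le2\varepsilon/\sqrt\tau\le1/10$. Let $q\le\min(f_\tau,g_\tau)$ be the density of $Y$ restricted to $E$. The set where $q<\frac12\max(f_\tau,g_\tau)$ has $f_\tau$-measure at most
$$2\int(f_\tau-q)+2\int(g_\tau-q)\le2/5.$$
For almost every other $y$, the law of $(X,X')$ given $E$ and $Y=y$ has marginals bounded by $2f^y$ and $2g^y$. Under either marginal, the mean of a $1$-Lipschitz function is within $2\sqrt\tau$ of its posterior mean. Since $|X-X'|\le\sqrt\tau$ on $E$, we obtain $w(y)\le5\sqrt\tau$. □

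### 3.3 Reversing the heat flow

**Proposition 3.3.** *For $400\varepsilon^2\le s\le1$,*
$$\int|\nabla\log(f_s/g_s)|\,f_s\le Ct\varepsilon/s, \tag{8}$$
$$W_r(f,g)\le W_r(f_s,g_s)+Ct\,\varepsilon^{1/r}s^{(r-1)/(2r)}. \tag{9}$$

*Proof.* Take $\tau$ as in Lemma 3.2, and put $e_\tau=m_f-m_g=\tau\nabla\log(f_\tau/g_\tau)$. Then $|e_\tau|\le w$. Let $b=e_\tau/|e_\tau|$, with $b=0$ where $e_\tau=0$, and set
$$\Xi=b(Y)\cdot(X-m_g(Y)),\qquad\Xi'=b(Y')\cdot(X'-m_g(Y')).$$
We have $\mathbb E\Xi=\mathbb E|e_\tau(Y)|$ and $\mathbb E\Xi'=0$. Posterior concentration and Lemma 3.2 bound the $L^q$ norms of both variables by $Cq\sqrt\tau$ for $q\ge1$.

On $\{Y=Y'\}$ we have $|\Xi-\Xi'|\le|X-X'|$. On the complement use (4) and Hölder's inequality with $q=t$. This gives
$$\mathbb E|e_\tau(Y)|\le\varepsilon+Ct\sqrt\tau\,(\varepsilon/\sqrt\tau)^{1-1/t}\le Ct\varepsilon,$$
which is (8). Splitting according to whether $w$ exceeds a large multiple of $t\sqrt\tau$, and using Lemma 3.2 again, gives
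$$\mathbb E|e_\tau(Y)|^r\le Ct^r\varepsilon\,\tau^{(r-1)/2}. \tag{10}$$

For $0<\tau_0\le\tau\le s$, the Lipschitz velocity fields $\frac12\nabla U_\tau$ and $\frac12\nabla V_\tau$ transport $f_\tau$ and $g_\tau$. Run an optimal $W_r$ coupling backward from time $s$ along the two flows $Z_\tau,Z'_\tau$. Convexity of $V_\tau$ gives
$$\frac d{d\tau}|Z_\tau-Z'_\tau|\ge-\tfrac12|\nabla U_\tau-\nabla V_\tau|(Z_\tau).$$
Therefore
$$W_r(f_{\tau_0},g_{\tau_0})\le W_r(f_s,g_s)+\frac12\int_{\tau_0}^s\|\nabla\log(f_\tau/g_\tau)\|_{L^r(f_\tau)}\,d\tau. \tag{11}$$
Inequality (11) uses only log-concavity and holds for all $0<\tau_0\le s$. With $\tau_0=400\varepsilon^2$, estimate (10) bounds its integral by the last term of (9).

It remains to pass from time $\tau_0$ to time zero, so take $\tau=\tau_0$. Drive the stationary Langevin diffusions of $g^y$ and $g^{y'}$ by one Brownian motion. Their distance $\delta$ satisfies $\dot\delta\le(|y-y'|-\delta)/\tau$, which gives $W_r(g^y,g^{y'})\le|y-y'|$. Since $\sigma(g^y)\le\sqrt\tau$, Theorem 2.1(a) yields
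$$W_r(f^y,g^{y'})\le|y-y'|+C\big(w(y)+\sqrt\tau\big).$$
Mix over an optimal coupling of $f_\tau$ and $g_\tau$. By Lemma 3.2,
$$W_r(f,g)\le W_r(f_{\tau_0},g_{\tau_0})+C\varepsilon.$$
The last term is absorbed in (9) because $\sqrt s\ge\varepsilon$. □

### 3.4 An upper bound for the density ratio

Set
$$a=\frac{4r}{r-1},\qquad s=t^{-a},\qquad F=f_s,\qquad G=g_s,\qquad\kappa=L^3/t.$$
Then $W_1(F,G)\le\varepsilon$, and (9) gives
$$W_r(f,g)\le W_r(F,G)+o(A_\varepsilon^{1/r}). \tag{12}$$
Let $\psi$ be $1$-Lipschitz for $|\cdot|_s$ or for the Euclidean norm, and let $\varepsilon\le p\le\varepsilon t^{a+3}$. The upper normal quantile of mass $p$ is $(1-o(1))H$, and the normal hazard rate at $x$ is at least $x$. Hence (I1) and (3) give
$$G(\psi>z)\le p\quad\Longrightarrow\quad G(\psi>z+v)\le p\,e^{-(1-o(1))Hv}\quad\text{for all }v\ge0. \tag{13}$$

**Lemma 3.4.** *There is a probability law $\mu\le(1+\kappa)G$ with $W_1(\mu,F)=o(\varepsilon)$ and $W_r(\mu,F)^r=o(A_\varepsilon)$.*

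*Proof.* Put $\varphi=\log(F/G)$ and
$$\Omega=\{|\varphi|\le1/t,\ |\nabla\varphi|\le1/t\}.$$
Where $|\varphi|>1/t$, we have $\max(F,G)\le2t|F-G|$. Elsewhere $F$ and $G$ are comparable. So (4), (8) and Markov's inequality give $(F+G)(\Omega^c)\le\varepsilon t^{a+3}$.

Let $\delta(x)$ be the distance to $\Omega$ in the norm $|\cdot|_s$. By (3), $D^2\varphi\preceq MB_s$. Expanding at a nearest point of $\Omega$ gives
$$\varphi\le(1+2\delta)/t+M\delta^2/2. \tag{14}$$
Put $\delta_0=kL/H$, with $k$ a large constant. From (13) and (14),
$$F(\delta_0<\delta\le1)\le C\varepsilon t^{a+3-k/2},\qquad F(1<\delta\le t^{1/8})\le\varepsilon t^{a+3}e^{Ct^{1/4}-H/2}.$$
From (5), $F(\delta>t^{1/8})\le\varepsilon t^{a+3}e^{-ct^{1/8}}$. Thus $F(\delta>\delta_0)\le\varepsilon t^{-r-1}$ when $k$ is large.

Let $\mu$ be $F$ conditioned on $\{\delta\le\delta_0\}$. On this set $\varphi\le CL^2/t$, so $\mu\le(1+\kappa)G$. The two transport bounds follow from (1) and (5), since $|x|\le\sqrt2\,|x|_s$. □

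### 3.5 Transport on a bounded needle

The next lemma concerns any small $\kappa$. It applies to every log-concave weight, with no assumption on its slope.

**Lemma 3.5.** *Let $\omega$ be an integrable log-concave function on $[0,\infty)$. Let $\alpha,\beta$ be nonnegative densities of equal mass such that*
$$(1-\kappa)\omega\le\alpha\le(1+\kappa)\omega,\qquad\beta\le(1+\kappa)\omega,\qquad D(z):=\int_0^z(\beta-\alpha)\ge0 .$$
*Let $T$ be the increasing map from $\alpha$ to $\beta$. For every $\ell>0$,*
$$\int_0^\ell(z-Tz)^r\alpha(z)\,dz\le(C_r+o(1))\,\frac{\ell^{r-1}}{\log^r(1/\kappa)}\,W_1(\alpha,\beta)\qquad(\kappa\downarrow0),$$
*with an error bound depending only on $r$ and $\kappa$.*

*Proof.* Rescale so that $\ell=1$. We have $0\le Tz\le z$ and
$$D'\le2\kappa\omega,\qquad\int_{Tz}^z\alpha=D(Tz),\qquad W_1(\alpha,\beta)=\int D=\int(z-Tz)\alpha. \tag{15}$$
Put $\lambda=\log(1/\kappa)$ and $\vartheta=\lambda^{-(r+1)/(r-1)}$. Points that move by at most $\vartheta$ contribute at most $\lambda^{-r-1}W_1(\alpha,\beta)$.

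Let $Z$ be the set of remaining points of $(0,1)$ in the interior of the support of $\omega$. We may assume that $Z$ is nonempty. On $[0,1]$ put $S(y)=\int_y^1\omega$, and let $N=S(0)$. The function $S$ is log-concave. Unimodality gives $\omega\ge\min(N-S,S)$ on $[0,1]$.

For $z\in Z$ and $y=Tz$, we have $D(y)>0$, and (15) gives
$$\vartheta\min\{N-S(y),S(y+\vartheta)\}\le\int_y^{y+\vartheta}\omega\le2D(y)\le4\kappa\,(N-S(y)).$$
Since $4\kappa<\vartheta$, the minimum is $S(y+\vartheta)$. Consequently
$$S(Tz)\le4D(Tz)/\vartheta\qquad(z\in Z). \tag{16}$$

Let $m=\sup_{z\in Z}D(Tz)$, so that $0<m\le2\kappa N$. Define $y_0<y_1$ by
$$S(y_0)=\frac{\vartheta m}{2\kappa},\qquad S(y_1)=\frac{4m}{\vartheta},$$
and put $\Delta=y_1-y_0\le1$. By (16), $Tz\ge y_1$ for all $z\in Z$. On $[y_0,y_1]$, the bound on $D'$ therefore gives $D\ge m-2\kappa S(y_0)$. Hence
$$W_1(\alpha,\beta)\ge(1-\vartheta)m\Delta. \tag{17}$$

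Beyond $y_1$, the convex function $-\log S$ has slope at least $\lambda'/\Delta$, where $\lambda'=\log(\vartheta^2/(8\kappa))\sim\lambda$. For $z\in Z$, (15) gives $S(Tz)\le S(z)+m'$ with $m'=m/(1-\kappa)$. Thus
$$z-Tz\le\frac{\Delta}{\lambda'}\log\Big(1+\frac{m'}{S(z)}\Big).$$
Integrate the $r$th power and substitute $v=S(z)/m'$. The cost of $Z$ is at most $(1+\kappa)C_rm'(\Delta/\lambda')^r$. Now use $\Delta^r\le\Delta$ and (17). □

### 3.6 Projection and localization

We use needle decomposition in the following form [11, Theorems 1.4 and 1.5]. Let $\alpha,\beta$ be probability laws with bounded densities relative to $G$. Let $u$ be $1$-Lipschitz with $\int u\,d(\alpha-\beta)=W_1(\alpha,\beta)$. Then $G=\int G_I\,d\pi(I)$ over disjoint sets $I$, each a point or the interior of a transport ray of $u$. On a ray, $u$ is an arclength coordinate, and the probability law $G_I$ inherits the curvature lower bound $(1+s)^{-1}$. The measures $\alpha_I=(d\alpha/dG)G_I$ and $\beta_I=(d\beta/dG)G_I$ have equal mass.

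An optimal plan is supported on pairs with $u(x)-u(y)=|x-y|$, and the endpoints of rays form a null set [12]. The plan therefore moves mass within rays, towards smaller $u$. So the increasing map on each ray moves in that direction, and
$$W_1(\alpha,\beta)=\int W_1(\alpha_I,\beta_I)\,d\pi,\qquad W_r(\alpha,\beta)^r\le\int W_r(\alpha_I,\beta_I)^r\,d\pi. \tag{18}$$

Take $\mu$ from Lemma 3.4, and put $\varepsilon'=W_1(\mu,G)\le(1+o(1))\varepsilon$. The rays between $G$ and $\mu$ may be long. We shorten them by passing through an intermediate law.

**The projection.** Let $\mathcal K$ be the set of probability laws between $(1-\kappa)G$ and $(1+\kappa)G$. Their densities form a weak-* compact convex subset of $L^\infty(G)$. The $1$-Lipschitz functions vanishing at the origin form a compact convex subset of $L^1(G)$. Put
$$J(u)=\min_{\nu\in\mathcal K}\int u\,d(\nu-\mu)=\int u\,d(G-\mu)-\kappa\int|u-\operatorname{med}_Gu|\,dG .$$
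The minimax theorem gives $\nu\in\mathcal K$ minimizing $W_1(\nu,\mu)$ and a $1$-Lipschitz maximizer $u$ of $J$, with $J(u)=W_1(\nu,\mu)$.

Add a constant so that $u$ has median zero. Then
$$J(u)-J(u_+)=\int u_-\,d\big(\mu-(1+\kappa)G\big)\le0,$$
so we may assume $u\ge0$. Since $J(u)\le\int u\,d(\nu-\mu)\le W_1(\nu,\mu)$, the function $u$ is an optimal potential for $(\nu,\mu)$. From $G\in\mathcal K$ and $J(u)\ge0$,
$$W_1(\nu,\mu)\le\varepsilon',\qquad W_1(\nu,G)\le2\varepsilon',\qquad\int u\,dG\le\varepsilon'/\kappa. \tag{19}$$

**From $\nu$ to $\mu$.** Decompose along the rays of $u$. Fix $\eta>0$ and put $\ell=(1+\eta)L/H$. In the coordinate $z=u\ge0$, almost every ray satisfies the hypotheses of Lemma 3.5. Since $\log(1/\kappa)\sim L$, (18) and (19) bound the cost of the points starting in $\{u\le\ell\}$ by
$$(C_r+o(1))\,\ell^{r-1}L^{-r}\varepsilon'\le(C_r+o(1))(1+\eta)^{r-1}A_\varepsilon .$$

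A point $x$ moves by at most $u(x)$, because $u\ge0$. By (19) and Markov's inequality, $G(u>1/H)\le\varepsilon Ht$. Hence (13) bounds the remaining cost by
$$2\int_{u>\ell}u^r\,dG\le C\ell^r\,\varepsilon Ht\,e^{-(1-o(1))H\ell}=\varepsilon H^{1-r}t^{-\eta+o(1)}=o(A_\varepsilon).$$
As $\eta$ is arbitrary,
$$W_r(\nu,\mu)^r\le(C_r+o(1))A_\varepsilon. \tag{20}$$

**From $\nu$ to $G$.** Use the needle decomposition of this second pair. Let $P$ be the distribution function of $G_I$ on a ray. The curvature bound gives $P'\ge c\min(P,1-P)$, so the log-odds $\log(P/(1-P))$ has derivative at least $c$. The log-odds of $\nu_I$ differs from it by at most $3\kappa$. The increasing map therefore moves each point by at most $C\kappa$. By (18) and (19),
$$W_r(\nu,G)^r\le2(C\kappa)^{r-1}\varepsilon'=o(A_\varepsilon). \tag{21}$$

Combining (12), Lemma 3.4, (20) and (21) by the triangle inequality proves the upper bound of Theorem 3.1.

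### 3.7 Matching lower bounds

We adapt the tangent cutoff of [1, §8.5]. Choose coordinates with $Be_1=e_1$. The first marginal $g_1=e^{-v}$ of $g$ satisfies $1\le v''\le M$. Place its mode at zero. For large $S$, put $h=v'(S)$ and
$$\rho(x)=e^{(x-S)_+^2/2}\,\mathbf 1_{\{x\le T\}},$$
where $T>S$ is determined by $\int\rho g_1=1$. The density $f=\rho(x_1)g$ is log-concave, and its first marginal is $f_1=\rho g_1$. Let
$$b=\int_T^\infty g_1=\int_S^T(\rho-1)g_1 .$$

In the coordinate $z=h(x-S)\ge0$, we have $g_1=g_1(S)e^{-z-\xi}$ with $z^2/(2h^2)\le\xi\le Mz^2/(2h^2)$. Thus
$$(\rho-1)g_1\le g_1(S)e^{-z}z^2/(2h^2),$$
and $b\le Cg_1(S)/h^3$. This forces $z_T=h(T-S)\to\infty$. The interval $1\le z\le2$ then shows that $b\asymp g_1(S)/h^3$. Since $b\le g_1(S)e^{-z_T}/h$, we obtain $z_T\le2\log h+C$.

The two survival functions agree before $S$. They differ by at most $b$ on $[S,T]$, and by the reference tail after $T$. Hence
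$$cb/h\le W_1(f_1,g_1)\le(2\log h+C)\,b/h. \tag{22}$$

On $[S,T]$ we have $\rho=1+o(1)$. For $0\le z\le3\log h$, the hazard rate of $g_1$ is $(1+o(1))h$. The upper quantiles of $f_1$ and $g_1$ at mass $qb$ therefore differ by $(1+o(1))h^{-1}\log(1+1/q)$, uniformly for $q$ in compact subsets of $(0,\infty)$. Integration gives
$$W_r(f_1,g_1)^r\ge(C_r-o(1))\frac b{h^r}\ge(C_r-o(1))\frac{W_1(f_1,g_1)}{2h^{r-1}\log h}. \tag{23}$$

By continuity and (22), we can choose $S$ with $W_1(f_1,g_1)=\varepsilon/M$, and then $t=v(S)+O(\log h)$. Since $h^2/(2M)\le v(S)-v(0)\le h^2/2$, we have $h\le(1+o(1))\sqrt M\,H$ and $2\log h\sim L$.

The laws $f$ and $g$ have the same conditional laws given $x_1$. In the coordinates $B^{1/2}x$, these conditional laws are strongly log-concave, and their scores at $x_1$ and $x_1'$ differ by at most $(M-1)|x_1-x_1'|$. By (I1), the same bound holds for their $W_2$ distance. Since $B^{-1/2}$ is a contraction,
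$$W_1(f,g)\le M\,W_1(f_1,g_1)=\varepsilon.$$
Finally $W_r(f,g)\ge W_r(f_1,g_1)$, so (23) completes the proof of Theorem 3.1.

### 3.8 Relation to tail moduli and localization

The constant $C_r$, the extremal cutoff and the persistence of the deficit used in (17) come from [1, §8]. That argument starts from pointwise comparisons of $f$ and $g$, which fail in high dimension. For example, the product of $d\asymp h^{-5}$ densities proportional to $e^{-x^2/2}(1+ch^2\cos(x/h))$ is log-concave and within $O(\sqrt h)$ of the Gaussian in $W_2$. Yet its total variation distance from the Gaussian tends to one. Lemma 3.2 and Proposition 3.3 handle such alternatives.

Inequality (7) is a variant of the strengthened Brascamp–Lieb inequalities in [9]. Contraction of the backward heat flow is due to Kim and Milman [10], and contraction of the posterior kernel is used for proximal sampling in [13]. Wasserstein projections onto laws with a density constraint are studied in [14]. Here the projection serves to make the Kantorovich potential small, so that Gaussian isoperimetry limits the effective length of the needles.

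## 4 The joint modulus under vanishing and singular Gaussian noise

We now observe the $W_1$ discrepancy after Gaussian convolution. In a fixed dimension, the inverse modulus has the order of the direct tail term plus a cubic resolution term. Theorem 3.1 controls the two observed laws, and we integrate their relative score back to time zero.

### 4.1 Statement

Fix $d,M,r$ and $\Lambda<\infty$. Constants and error terms in this section may depend on these parameters. Let $g=e^{-V}$ with $V\in C^2$ and $I\preceq D^2V\preceq MI$. Let $\Sigma\succeq0$ have $s=\|\Sigma\|_{\rm op}\le\Lambda$. Write $\mathcal M_r(g,\varepsilon,\Sigma)$ for the supremum of $W_r(f,g)^r$ over log-concave densities satisfying
$$W_1\big(f*N(0,\Sigma),\,g*N(0,\Sigma)\big)\le\varepsilon.$$

**Theorem 4.1.** *As $\varepsilon\downarrow0$, uniformly over these $g$ and $\Sigma$,*
$$\mathcal M_r(g,\varepsilon,\Sigma)^{1/r}\le\big((C_r+o(1))A_\varepsilon\big)^{1/r}+C(s/t)^{3/2},$$
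*and $\mathcal M_r(g,\varepsilon,\Sigma)\asymp A_\varepsilon+(s/t)^{3r/2}$. For the standard Gaussian reference, $\mathcal M_r(g,\varepsilon,\Sigma)\sim C_rA_\varepsilon$ if and only if $s=o(tA_\varepsilon^{2/(3r)})$.*

### 4.2 The core and its exterior

For the upper bound, add noise so that $\Sigma=sI$. By Theorem 3.1 we may assume $s>0$. Place the minimum of $V$ at zero, and put $R=\sqrt{V-V(0)}$. This function is Lipschitz and comparable to $|x|$. With $k$ a large constant, set
$$\beta=\frac{r-1}{60r},\qquad h=\sqrt{\frac s{\beta t}},\qquad R_0^2=\min\{k\log(1/h),(1-2\beta)t\}.$$
Then $h\le C/\sqrt t$ and $R_0\to\infty$. Let $\mathcal C=\{R\le R_0\}$, and let $\mathcal C_j$ be its $j$-neighbourhood. On $\mathcal C_2$,
$$g\ge\max\{h^{2k},\varepsilon^{1-3\beta/2}\},\qquad1+|x|\le CR_0. \tag{24}$$

The set $\mathcal C$ is convex, so centered Gaussian noise leaves an exterior point outside it with probability at least $1/2$. For $\tau\le s$, a Lipschitz test therefore gives
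$$f_\tau(\mathcal C^c)\le2f_s(\mathcal C^c)\le2g_s(R>R_0-1)+C\varepsilon.$$
If $R_0^2=k\log(1/h)$, the reference tail here is at most $Ch^{ck}$, with $c$ independent of $k$. Otherwise $s$ is at most a positive power of $\varepsilon$. The noise then changes $R$ by more than one with probability $o(\varepsilon)$, while $g(R>R_0-2)\le\varepsilon^{1-3\beta}$. Choosing $k$ large, in both cases
$$f_\tau(\mathcal C^c)\le C(\varepsilon^{1-3\beta}+h^{12r}). \tag{25}$$

### 4.3 A gradient bound on the core

Take even Schwartz kernels $K,P$ of mass one, with Fourier transforms supported in the unit ball. Require $\widehat K=1$ near zero, $P\ge0$ and $P(0)>0$. Write $K_h=h^{-d}K(\cdot/h)$, likewise $P_h$, and $u=f-g$.

The function $u*K_h$ is the convolution of $f_s-g_s$ with the kernel of symbol $\widehat K(h\xi)e^{s|\xi|^2/2}$. Since $s/h^2=\beta t$, the derivatives of order $j$ of that kernel have $L^1$ norm at most $C_jh^{-j}\varepsilon^{-\beta}$. The same holds for $P$. Thus
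$$\Big|\int\psi\,(u*K_h)\Big|\le C\varepsilon^{1-\beta}\operatorname{Lip}\psi, \tag{26}$$
$$\|u*P_h\|_1+\|u*K_h\|_1+h\|\nabla(u*K_h)\|_1\le C\varepsilon^{1-\beta}/h. \tag{27}$$

Fix $x\in\mathcal C_2$ and put $\rho=(1+|x|)^{-1}$. On the ball $B(x,2\rho)$, the reference is comparable to $g(x)$. Let $\psi\ge0$ be a fixed smooth bump, rescaled to a ball of radius $c\rho$ inside $B(x,2\rho)$, with $c$ small. For every $N$ we have $\|\psi-\psi*K_h\|_\infty\le C_N(h/\rho)^N$. By (24) and (26),
$$\int\psi u=o\big(g(x)\rho^d\big).$$
Each such ball therefore contains a point where $f\ge g/2$ and a point where $f\le2g$.

Concavity of $\log f$ and the points of the first kind give $f\ge cg(x)$ on $B(x,3\rho/2)$. Reflection through a point of the second kind near $x$ gives $f\le Cg(x)$ on $B(x,\rho)$. Hence $|\nabla\log f|\le C/\rho$ on $B(x,\rho/2)$. Since $D^2f\preceq f|\nabla\log f|^2I$ in distributions,
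$$D^2u\preceq C\,a(x)I\quad\text{on }B(x,\rho/2),\qquad a(x):=(1+|x|)^2g(x). \tag{28}$$

In particular, $f$ is bounded below on a fixed ball. As a log-concave probability density, it then satisfies $f\le Ce^{-c|x|}$. Unimodality along lines also bounds the total variation of $\nabla f$ by a constant.

Average the second difference $u(x+z)+u(x-z)-2u(x)$ against $P_h$. Shifts longer than $\rho/2$ contribute $O_N((h/\rho)^N)$, which is $O(h^2a(x))$ by (24). Together with (28), this gives
$$u_-\le|u*P_h|+Ch^2a\qquad\text{on }\mathcal C_2.$$
Now convolve $|u|=u+2u_-$ with $P_h$, treating long shifts in the same way. On $\mathcal C_1$,
$$|u|*P_h\le Ch^2a+E,\qquad E=|u*P_h|+2|u*P_h|*P_h.$$
The value and scaled gradient of a convex function at the center of a ball are bounded by a constant times its mean absolute value on the ball. Apply this to $Ca(x)|\cdot-x|^2-u$ on $B(x,ch)$. Almost everywhere on $\mathcal C_1$,
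$$|u|+h|\nabla u|\le C(h^2a+E),\qquad\|E\|_1\le C\varepsilon^{1-\beta}/h. \tag{29}$$

### 4.4 Integration along the heat flow

Let $0<\tau\le s$ and $Q_\tau=\gamma_\tau-K_h*\gamma_\tau$. For every $N$,
$$\int(1+|z|/h)^N|Q_\tau(z)|\,dz\le C_Ne^{-c\tau/h^2}.$$
For $\tau\le h^2$, estimate the two terms separately. For larger $\tau$, the rescaled symbol vanishes near zero, so all its Schwartz seminorms have this decay.

Write $u_\tau=f_\tau-g_\tau=u*K_h*\gamma_\tau+u*Q_\tau$. Bound the first term by (27). In the second, use (29) for shifts $|z|\le\sqrt h$, and the total variation of $u$ and $\nabla u$ for longer shifts. On $\mathcal C$ this gives
$$|u_\tau|+h|\nabla u_\tau|\le Ch^2e^{-c\tau/h^2}a+E_\tau,\qquad\|E_\tau\|_1\le C_N(\varepsilon^{1-\beta}/h+h^N). \tag{30}$$

Put $\varphi_\tau=\log(f_\tau/g_\tau)$. Then
$$f_\tau\nabla\varphi_\tau=\nabla u_\tau-u_\tau\nabla\log g_\tau.$$
Here $|\nabla\log g_\tau|\le C(1+|x|)$, which is at most $C/h$ on $\mathcal C$. Also $f_\tau\ge cg$ on $\mathcal C$, because $f\ge cg$ on $\mathcal C_1$ and $g(x+z)+g(x-z)\ge2g(x)e^{-M|z|^2/2}$. For a suitable $C$, define on all of $\mathbb R^d$
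$$b_\tau=\sqrt\tau\,\Big(|\nabla\varphi_\tau|-Che^{-c\tau/h^2}(1+|x|)^2\Big)_+ .$$
By (30), $f_\tau b_\tau\le C\sqrt t\,E_\tau$ on $\mathcal C$.

Every $L^q(f_\tau)$ norm of $b_\tau$, with $q<\infty$, is bounded. Indeed $-\sqrt\tau\,\nabla\log f_\tau$ is a conditional mean of a standard Gaussian vector, and $f_\tau$ has bounded moments. Use (30) on the core, and Hölder's inequality with (25) outside it, to obtain
$$\|b_\tau\|_{L^1(f_\tau)}\le C(\varepsilon^{1-4\beta}/h+h^{6r}).$$
Interpolation with a high moment bounds the $L^r$ norm by a constant times the power $(1-\beta)/r$ of the $L^1$ norm. Hence
$$\|b_\tau\|_{L^r(f_\tau)}\le C\big(\varepsilon^{(1-5\beta)/r}h^{-1/r}+h^3\big).$$

Insert this in (11) and let $\tau_0\downarrow0$. Since $\sqrt s\le\min(\sqrt\Lambda,h\sqrt t)$,
$$W_r(f,g)\le W_r(f_s,g_s)+Ch^3+C\sqrt t\,h^{1-1/r}\varepsilon^{(1-5\beta)/r}. \tag{31}$$
If $h\ge\varepsilon^{1/(6r)}$, the last term is $O(h^3)$. Otherwise it is $o(A_\varepsilon^{1/r})$, by the choice of $\beta$.

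After multiplication by $(1+s)^{-1/2}$, the reference $g_s$ belongs to $\mathcal G_M$ by (3). Theorem 3.1 gives
$$W_r(f_s,g_s)^r\le(1+s)^{r/2}(C_r+o(1))A_\varepsilon.$$
For $s\le1/t$ the extra factor tends to one. For $s>1/t$ the whole expression is $o(h^{3r})$. With (31), this proves the upper bound of Theorem 4.1.

### 4.5 Matching lower bounds

Convolution contracts $W_1$, so Theorem 3.1 gives the lower bound $cA_\varepsilon$ at every covariance.

For the noise term we use two results of [1]. First, for every $g$ and nonzero $\Sigma$ as above, there is a log-concave $f$ with observed discrepancy at most $\varepsilon$ and $W_1(f,g)\ge c(s/t)^{3/2}$ [1, (57) and the proof of Theorem 6.4]. Since $W_r\ge W_1$, this proves the order asserted in Theorem 4.1.

Second, for the standard Gaussian on the line, the modulus is at least $(C_r-o(1))A_\varepsilon+c(s/t)^{3r/2}$ [1, Theorem 8.2]. Place that alternative along a leading eigenvector of $\Sigma$, and keep the other coordinates Gaussian. Both distances are unchanged. This proves the necessity of $s=o(tA_\varepsilon^{2/(3r)})$ and completes the proof.

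### 4.6 Relation to Gaussian inverse bounds

For fixed positive noise and $r=2$, Theorem 4.1 recovers the logarithmic modulus of [2] and [1, Theorem 6.1] without using their upper bounds. The use of a positive band-limited kernel to exploit one-sided curvature comes from those papers. For the $W_1$ observation, the theorem replaces the unspecified power in [1, Theorem 6.4] by the sharp term $A_\varepsilon^{1/2}$. It also shows that the Gaussian crossover variance found on the line in [1, Theorem 8.2] is unchanged in every fixed dimension.
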